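\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}

\newcommand{\x}{\mathbf{x}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\egaldef}{\stackrel{\mbox{\tiny def}}{=}}

\title{A direct proof of the local stability condition\\
for Belief Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a graph with cycles, belief propagation may have several fixed points,
only some of which attract the iteration. Martin, Lasgouttes and Furtlehner
showed that a fixed point is stable when $\lambda_1\mu_2<1$, where
$\lambda_1$ is the Perron eigenvalue of a non-backtracking matrix $A$ and
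$\mu_2$ measures the correlations in the beliefs. They also showed that this
threshold is sharp for homogeneous systems. We give a short proof of both
statements. Once the message errors are centered with respect to the beliefs,
an update is an application of Bayes' formula. It replaces a small vector $s$
of error sizes by at most $(\mu_2+o(1))As$, entry by entry, and stability
follows by induction.
\end{abstract}

\section{Introduction}

Let $\V$ be a finite set of variables with values in $\{1,\ldots,q\}$,
$q\ge2$, and let $\F$ be a family of subsets of $\V$, called factors. The
model under study is the Markov random field
\[
 p(\x)\propto\prod_{i\in\V}\phi_i(x_i)\prod_{a\in\F}\psi_a(\x_a),
 \qquad \x_a=(x_i)_{i\in a},
\]
where all the $\phi_i$ and $\psi_a$ are strictly positive. Its factor graph
$\G$ has an edge $ai$ whenever $i\in a$, and $\E$ denotes the set of edges.

Belief propagation (BP)~\cite{Pearl} approximates the marginals of $p$ by
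iterating a map on messages carried by these edges. For weak interactions,
this map has a single fixed point, which attracts every
orbit~\cite{Ihler,MoKa}. Martin, Lasgouttes and Furtlehner
\cite[Theorem~4.1]{MLF} (see also the earlier version~\cite{MLF0}) gave a
criterion that applies to each fixed point separately, however many there
are. It is Theorem~\ref{thm:stability} below.

Their proof computes the Jacobian of the normalized algorithm, factors out a
projector, expands the powers of the Jacobian over paths, bounds the resulting
averaged kernels, and sums these bounds in a norm weighted by a Perron vector.
The linearization theorem then gives stability. The other closely related
work is due to Watanabe and Fukumizu. For binary pairwise models, the
sufficient condition follows from Theorem~5 and the proof of Corollary~1
in~\cite{WaFu09}. Their theory of matrix-weighted zeta functions~\cite{WaFu11}
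offers the same route in general: identify the Jacobian, conjugate it to a
matrix of correlation blocks, compare spectral radii, and apply the
linearization theorem.

We prove the sufficient condition by bounding one step of the nonlinear
algorithm itself. The spectrum of the Jacobian plays no part, and no path
expansion, Perron vector, comparison of spectral radii or linearization
theorem is needed. The tools we do use are not new. Messages are measured
relative to a fixed point in~\cite{Ihler,FLF}. Entrywise domination by a
nonnegative matrix is how Mooij and Kappen~\cite{MoKa} obtain global
convergence. Lemma~\ref{lem:corr} is the classical description of maximal
correlation~\cite{Renyi}; its use for this problem, with functions centered
under the beliefs, comes from \cite[Lemma~4.2]{MLF}, and we prove it again.
Our contribution is to combine them in coordinates where almost nothing else
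remains to be proved.

Section~\ref{sec:algorithm} recalls the algorithm, and
Section~\ref{sec:dynamic} rewrites it around a fixed point. The theorem is
stated and proved in Section~\ref{sec:stability}, and
Section~\ref{sec:conclusion} sums up.

\section{The belief propagation algorithm}\label{sec:algorithm}

Each edge $ai$ carries a message $m_{a\to i}$, which is a positive probability
vector on $\{1,\ldots,q\}$. Set
\begin{align*}
 n_{j\to a}(x_j)&\egaldef\phi_j(x_j)\prod_{a'\ni j,\,a'\ne a}m_{a'\to j}(x_j),\\
 \Theta_{ai,k}(m)&\egaldef\sum_{\x_a:\,x_i=k}\psi_a(\x_a)
   \prod_{j\in a\setminus i}n_{j\to a}(x_j).
\end{align*}
One step of normalized BP replaces all the messages simultaneously by
\begin{equation}\label{eq:bp}
 m'_{a\to i}(k)=\frac{\Theta_{ai,k}(m)}{\sum_{\ell}\Theta_{ai,\ell}(m)}.
\end{equation}
Working with positive probability vectors is no restriction, since
\eqref{eq:bp} produces such vectors from any nonnegative messages at which it
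is defined.

From now on, $m^*$ is a fixed point of \eqref{eq:bp} and $n^*$ is the
corresponding value of $n$. Its beliefs are the positive probability
distributions
\[
 b_i(x_i)\propto\phi_i(x_i)\prod_{a\ni i}m^*_{a\to i}(x_i),\qquad
 b_a(\x_a)\propto\psi_a(\x_a)\prod_{j\in a}n^*_{j\to a}(x_j).
\]
We write $\Ex_a$ for the expectation over a random vector $(X_j)_{j\in a}$ of
law $b_a$. Each $X_i$ then has law $b_i$, because the probability of $X_i=k$ is
proportional to
\[
 n^*_{i\to a}(k)\,\Theta_{ai,k}(m^*)\propto
 n^*_{i\to a}(k)\,m^*_{a\to i}(k)\propto b_i(k).
\]

\section{Message dynamic around a fixed point}\label{sec:dynamic}

For functions $g,h$ on $\{1,\ldots,q\}$, let
$\langle g,h\rangle_i\egaldef\sum_k b_i(k)g(k)h(k)$, with norm $\|\cdot\|_i$.
Let $H_i\egaldef\{g:\langle g,1\rangle_i=0\}$ be the space of centered
functions. We define the \emph{error} of a message as the unique function
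$f_{ai}$ such that
\begin{equation}\label{eq:error}
 m_{a\to i}\propto m^*_{a\to i}\,(1+f_{ai}),\qquad f_{ai}\in H_i .
\end{equation}
Thus $1+f_{ai}$ is the ratio $m_{a\to i}/m^*_{a\to i}$ divided by its mean
under $b_i$. Conversely, $m_{a\to i}$ is recovered by normalizing the
right-hand side of \eqref{eq:error}. So $m\mapsto f$ is a smooth change of
coordinates onto the open subset $\{f>-1\}$ of
$H\egaldef\prod_{ai\in\E}H_i$, and it sends $m^*$ to $0$.

\begin{lem}\label{lem:bayes}
The errors $f'$ of the updated messages are given by
\begin{equation}\label{eq:bayes}
 1+f'_{ai}(k)=\frac{\Ex_a[P_{ai}\mid X_i=k]}{\Ex_a[P_{ai}]},\qquad
 P_{ai}\egaldef\prod_{j\in a\setminus i}\ \prod_{a'\ni j,\,a'\ne a}
 \bigl(1+f_{a'j}(X_j)\bigr).
\end{equation}
\end{lem}

\begin{proof}
The terms of the sum $\Theta_{ai,k}(m^*)$, divided by their total, form the
law $b_a$ conditioned on $X_i=k$. By \eqref{eq:error}, replacing $m^*$ with $m$
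multiplies each term by the value of $P_{ai}$ at $\x_a$, and by a constant
independent of $\x_a$. Hence, as functions of $k$,
\[
 \frac{m'_{a\to i}(k)}{m^*_{a\to i}(k)}\propto
 \frac{\Theta_{ai,k}(m)}{\Theta_{ai,k}(m^*)}\propto\Ex_a[P_{ai}\mid X_i=k].
\]
The last function has mean $\Ex_a[P_{ai}]$ under $b_i$.
\end{proof}

\section{Local stability of BP fixed points}\label{sec:stability}

Consider the property that orbits stay in any prescribed neighborhood of $m^*$
provided they start close enough to $m^*$. The fixed point is \emph{unstable}
if this property fails. It is \emph{stable} if the property holds and, in
addition, all orbits starting close enough converge to $m^*$.

\subsection{The stability condition}

The graph enters the condition through the matrix $A$, indexed by $\E$, which
records the messages $a'j$ used in the update of $ai$:
\[
 A_{ai}^{a'j}\egaldef\mathbf{1}_{\{j\in a\cap a',\ j\ne i,\ a'\ne a\}}.
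\]
Let $\lambda_1$ be its Perron eigenvalue, that is, its spectral radius. The
beliefs enter through the stochastic matrices
\[
 B^{(iaj)}_{k\ell}\egaldef b_a(x_j=\ell\mid x_i=k),\qquad
 K^{(iaj)}\egaldef B^{(iaj)}B^{(jai)},
\]
defined for distinct $i,j\in a$. We will see that the eigenvalues of
$K^{(iaj)}$ are real and nonnegative. Call $\mu_2^{(iaj)}$ the second largest,
counting multiplicities, and put
\[
 \mu_2\egaldef\max_{(iaj)}\sqrt{\mu_2^{(iaj)}},
\]
with $\mu_2=0$ if no factor contains two variables.

\begin{theo}[Martin, Lasgouttes and Furtlehner~\cite{MLF}]
\label{thm:stability}
Let $m^*$ be a fixed point of~\eqref{eq:bp}.
\begin{enumerate}
\item[(i)] If $\lambda_1\mu_2<1$, then $m^*$ is stable.
\item[(ii)] Suppose that the system is homogeneous, meaning that all the
$B^{(iaj)}$ equal one matrix $B$. If $\lambda_1\mu_2>1$, then $m^*$ is
unstable.
\end{enumerate}
\end{theo}

Informally, an error is multiplied by at most $\mu_2$ when it crosses a factor,
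while $A$ counts the errors that get added together. The next lemma makes the
first point precise.

\begin{lem}\label{lem:corr}
The number $\mu_2^{(jai)}$ is the largest eigenvalue of $K^{(jai)}$ on $H_j$,
and $\|B^{(iaj)}g\|_i^2\le\mu_2^{(jai)}\|g\|_j^2$ for all $g\in H_j$.
\end{lem}

\begin{proof}
The matrices $B^{(iaj)}$ and $B^{(jai)}$ are adjoint, since for all $g$ and $h$
\[
 \langle h,B^{(iaj)}g\rangle_i=\Ex_a[h(X_i)g(X_j)]
 =\langle B^{(jai)}h,g\rangle_j .
\]
So $K^{(jai)}$ is self-adjoint and positive semidefinite for
$\langle\cdot,\cdot\rangle_j$. As it is stochastic, its largest eigenvalue is
$1$, with a constant eigenvector, and its other $q-1$ eigenvalues are those on
the orthogonal complement $H_j$. For $g\in H_j$ we get
$\|B^{(iaj)}g\|_i^2=\langle K^{(jai)}g,g\rangle_j\le\mu_2^{(jai)}\|g\|_j^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}\,(i)]
Let $s_{ai}\egaldef\|f_{ai}\|_i$ and $t\egaldef As$. Since the beliefs are
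positive, each $f_{a'j}$ occurring in $P_{ai}$ is pointwise $O(t_{ai})$. Here
and below, the implied constants depend only on $\G$ and $b$. For
$t_{ai}\le1$, multiplying out gives
\[
 P_{ai}=1+\sum_{a'j}A_{ai}^{a'j}f_{a'j}(X_j)+O(t_{ai}^2).
\]
The errors are centered, so $\Ex_a[P_{ai}]=1+O(t_{ai}^2)$, and \eqref{eq:bayes}
becomes
\begin{equation}\label{eq:step}
 f'_{ai}=\sum_{a'j}A_{ai}^{a'j}B^{(iaj)}f_{a'j}+O(t_{ai}^2).
\end{equation}
By the triangle inequality and Lemma~\ref{lem:corr},
$s'_{ai}\le\mu_2t_{ai}+O(t_{ai}^2)$. Fix $\theta>\mu_2$ with
$\theta\lambda_1<1$. There is then $\delta>0$ such that, entry by entry,
\begin{equation}\label{eq:key}
 s'\le\theta As\qquad\text{whenever }\|s\|_\infty\le\delta .
\end{equation}

As $\theta A$ has spectral radius less than $1$, its powers tend to $0$, and
their operator norms have a finite supremum
$C\egaldef\sup_{n\ge0}\|(\theta A)^n\|_\infty$. Along an orbit with
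$\|s^{(0)}\|_\infty\le\delta/C$, we have
\[
 s^{(n)}\le(\theta A)^ns^{(0)}\qquad\text{for all }n\ge0 .
\]
Indeed, this bound at time $n$ gives $\|s^{(n)}\|_\infty\le\delta$, and then
\eqref{eq:key} and $A\ge0$ give it at time $n+1$. Therefore
$\|s^{(n)}\|_\infty\le C\|s^{(0)}\|_\infty$ and $s^{(n)}\to0$, which is
stability.
\end{proof}

For part (ii) we rely, as does~\cite{MLF}, on the standard instability
criterion (\cite{Perron}; see also \cite[Section~1]{NaVa}): \emph{a fixed point
of a $C^1$ map on an open subset of $\R^d$ is unstable if the derivative at
that point has an eigenvalue of modulus greater than~$1$.} By \eqref{eq:step},
which holds whatever the value of $\lambda_1\mu_2$, the derivative of
$f\mapsto f'$ at $0$ is the operator $L$ on $H$ given by
\[
 (Lf)_{ai}=\sum_{a'j}A_{ai}^{a'j}B^{(iaj)}f_{a'j}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:stability}\,(ii)]
For distinct $i,j\in a$, writing the law of $(X_i,X_j)$ in two ways gives
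$b_i(k)B_{k\ell}=b_j(\ell)B_{\ell k}$. The entries of $B$ are positive, so
taking $\ell=k$ shows that $b_i=b_j$, and then
$b_i(k)/b_i(\ell)=B_{\ell k}/B_{k\ell}$. Hence all the variables that share a
factor with another variable have the same belief, and the same space $H_i$.
On this space $B$ is self-adjoint, and $B^2$ has the eigenvalue $\mu_2^2$ by
Lemma~\ref{lem:corr}. So it contains some $h\ne0$ with $Bh=\pm\mu_2h$.

Since $A$ is nonnegative, there is a real vector $u\ne0$ with $Au=\lambda_1u$.
If $a=\{i\}$, row $ai$ of $A$ vanishes and so $u_{ai}=0$. Thus
$f_{ai}\egaldef u_{ai}h$ defines a nonzero element of $H$. It satisfies
$Lf=\pm\lambda_1\mu_2f$, and the criterion applies.
\end{proof}

\subsection{By-products of the proof}

\paragraph{Spectral form.}
The theorem also holds when stability is defined by the eigenvalues of the
Jacobian. Lemma~\ref{lem:corr} gives $s(Lf)\le\mu_2As(f)$ for every $f\in H$,
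hence $s(L^nf)\le(\mu_2A)^ns(f)$, and the spectral radius of $L$ is at most
$\lambda_1\mu_2$. For a homogeneous system equality holds: this is trivial if
$\lambda_1=0$, and otherwise the eigenvector above shows it. Finally,
\eqref{eq:bp} takes its values among normalized messages, so its Jacobian on
all of $\R^{|\E|\times q}$ has the same nonzero eigenvalues as $L$.

\paragraph{Reducible matrices.}
The weighted norm of~\cite{MLF} requires a positive Perron vector, and $A$ is
taken there to be irreducible. This can fail on a connected graph: if
$a=\{i,j\}$ and $j$ lies in no other factor, row $ai$ of $A$ is zero. The proof
above applies to every finite factor graph.

\paragraph{Unequal correlations.}
Let $W$ be obtained from $A$ by replacing each nonzero entry $A_{ai}^{a'j}$
with $(\mu_2^{(jai)})^{1/2}$. If we keep the individual constants of
Lemma~\ref{lem:corr}, then \eqref{eq:step} gives $s'\le(W+\varepsilon A)s$ near
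$0$, for any $\varepsilon>0$. By continuity of the spectral radius and the same
induction, $m^*$ is stable as soon as $W$ has spectral radius less than~$1$.

\section{Conclusion}\label{sec:conclusion}

The stability condition of~\cite{MLF} comes down to the one-step inequality
\eqref{eq:key}. Centering the errors under the beliefs serves two purposes in
obtaining it. It makes the normalization a second-order effect, and it places
each error in the space where conditional expectation contracts by $\mu_2$.
The graph then matters only through the powers of $\theta A$, and in the
homogeneous case a single eigenvector shows that the threshold cannot be
improved.

\end{document}
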